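\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title[Freezing the endpoint]{Freezing the endpoint: short proofs and
corrections for mixed Hegselmann-Krause dynamics on infinite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
H.-L. Li stated that mixed Hegselmann-Krause dynamics on the one-sided
infinite path is asymptotically stable once the opinions are nonincreasing
and convex, with neighbors within the confidence threshold. Under exactly
these hypotheses, we write each opinion as a difference of two nondecreasing
functions of time. It follows at once that either all opinions converge or
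all tend to $-\infty$, and that they converge if they start bounded below.
The second alternative occurs, so the original statement needs this
correction. We also prove Li's theorem on regular graphs with large common
neighborhoods, with a rate independent of the degree. Li's theorem on pair
interaction is false as stated. We prove it for i.i.d.\ updates when the
initial opinions form a convergent sequence of diameter at most the
threshold.
\end{abstract}

\maketitle

\section{Introduction}

In a bounded confidence model, an individual ignores opinions that are more
than $\epsilon>0$ away from its own. The remaining opinions are averaged in
groups in the Hegselmann-Krause (HK) model~\cite{HK} and in pairs in the
Deffuant model~\cite{DNAW}. Chazelle and Wang~\cite{CW} allowed individuals
to move only part of the way toward the average. Li's mixed HK
model~\cite{Li1,Li2} combines this freedom with both kinds of interaction,
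and~\cite{Li} extends it to infinitely many individuals.

We recall the model of~\cite{Li}. The \emph{social graph}
$G=(\mathbb Z^+,E)$ is undirected and locally finite. At time $t$,
individual $i$ has an opinion $x_i(t)\in\mathbb R^d$ and a \emph{degree of
stubbornness} $\alpha_i(t)\in[0,1]$. Under \emph{group interaction} every
edge of $G$ is available at every step. Under \emph{pair interaction} only
the edges of a selected matching $U_t$ are available. The \emph{profile} at
time $t$ is the graph of available edges $(i,j)$ with
$\|x_i(t)-x_j(t)\|\le\epsilon$. With $\mathscr N_i(t)$ denoting $i$ together
with its neighbors in the profile, the update is
\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)
 +\frac{1-\alpha_i(t)}{|\mathscr N_i(t)|}\sum_{k\in\mathscr N_i(t)}x_k(t).
\end{equation}
An opinion is \emph{asymptotically stable} if it has a finite limit. The
initial opinions are fixed. We say that the \emph{updates are i.i.d.} if the
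vectors $\alpha(t)=(\alpha_i(t))_{i\ge1}$, or the pairs $(U_t,\alpha(t))$
under pair interaction, are independent and identically distributed over $t$.
Results that do not mention this assumption hold for every choice of the
$\alpha_i(t)$, and so for every realization of the random model
in~\cite{Li}.

Our main subject is the stability theorem on the path,
\cite[Theorem~1]{Li}. The argument there shows by a case analysis that the
profile and the order of the opinions persist. It then uses convexity of the
sequence of opinions to make each opinion monotone in time. However,
convexity is assumed at one time only, and the motion of the endpoint can
destroy it. In fact the conclusion can fail (Example~\ref{drift}), so the
theorem cannot be proved word for word.

We keep Li's hypotheses and Li's idea that convexity gives monotonicity. The
new step is to apply this idea to the system with its endpoint frozen, and
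again to the difference between that system and the true one. The case
analysis is replaced by one identity. The tools are classical: the splitting
is superposition of initial and boundary data for the heat equation, and
recursions for first differences are standard for difference
schemes~\cite{Harten} and have been used for the HK model~\cite{HW}.

We treat the other two theorems of~\cite{Li} as well. For regular graphs,
Li's proof is already short, and we claim only a modest improvement. We retain
its pairing of neighbors, a form of path coupling~\cite{BD}, and add a
diameter bound in the spirit of Ollivier's Bonnet-Myers
theorem~\cite{Ollivier}. For pair interaction, further hypotheses are needed
(Example~\ref{tree}). Our proof of the corrected statement uses the standard
quadratic energy, as in Gantert and Vilkas~\cite[Lemmas 2.6 and 3.2]{GV}.

\section{Main results}

For a real sequence $(u_i)_{i\ge1}$, put $\Delta u_i=u_{i+1}-u_i$, and call
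the sequence \emph{convex} if $(\Delta u_i)_{i\ge1}$ is nondecreasing. The
first theorem has the hypotheses of \cite[Theorem~1]{Li}. It says that
stability can fail only through a common drift to $-\infty$.

\begin{theorem}\label{path}
Consider group interaction with $d=1$ on the path $G$ with edges $(i,i+1)$,
$i\ge1$. Suppose that at some time $s$ the profile is $G$ and
$(x_i(s))_{i\ge1}$ is nonincreasing and convex. Then either every $x_i$ is
asymptotically stable, or $x_i(t)\to-\infty$ for every $i$. The first
alternative holds whenever $m=\inf_i x_i(s)>-\infty$.
\end{theorem}

The next statement is not used to prove Theorem~\ref{path}. It shows that for
i.i.d.\ updates in which everyone takes part, the condition $m>-\infty$ is
also necessary for stability. In that setting Theorem~\ref{path} therefore
covers every case in which Li's conclusion is true.

\begin{proposition}\label{sharp}
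In Theorem~\ref{path}, suppose also that the updates are i.i.d.\ and that
$\mathbb P(\alpha_i(t)<1)>0$ for all $i$. Then almost surely $x_i(t)\to m$
for all $i$.
\end{proposition}

Let $N_i$ consist of $i$ and its neighbors in $G$. When these sets overlap
heavily along the edges of a regular graph, a common degree of stubbornness
makes disagreement contract. The following contains \cite[Theorem~2]{Li}. We
write $A_t=\sup_{(i,j)\in E}\|x_i(t)-x_j(t)\|$, with $A_t=0$ if $E$ is empty.

\begin{theorem}\label{regular}
Consider group interaction on an $(r-1)$-regular graph $G$ with
$3|N_i\cap N_j|>2r$ for every edge $(i,j)$. Suppose that
$\alpha_i(t)=\alpha_t$ for all $i$ and $t$, and that the profile is $G$ at
time $s$. Then each component of $G$ has diameter at most two, and
\[
A_t\le\epsilon\prod_{k=s}^{t-1}\Big(1-\frac{1-\alpha_k}{3}\Big)
\qquad(t\ge s).
\]
Hence $A_t\to0$ if $\sum_t(1-\alpha_t)=\infty$, and in particular if
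$\liminf_{t\to\infty}\alpha_t<1$.
\end{theorem}

Under pair interaction, we say that pairs have \emph{equal rates} if
$\alpha_i(t)=\alpha_j(t)$ for every selected edge $(i,j)$. We write this
common value as $1-2\mu_{ij}(t)$, and put $\mu_{ij}(t)=0$ on the other edges.
Consensus is asserted in \cite[Theorem~3]{Li} for arbitrary initial opinions.
That assertion is false, and the version below restricts them.

\begin{theorem}\label{pair}
Consider pair interaction with equal rates and i.i.d.\ updates on a connected
graph $G$, with $\mathbb P(\mu_{ij}(t)>0)>0$ for every edge. Suppose that
$\|x_i(0)-x_j(0)\|\le\epsilon$ for all $i,j$ and that
$\lim_{i\to\infty}x_i(0)$ exists. Then almost surely
$\|x_i(t)-x_j(t)\|\to0$ for all $i,j$.
\end{theorem}

\section{Properties of the model}

We begin with the path. Put $c_1(t)=(1-\alpha_1(t))/2$ and
$c_i(t)=(1-\alpha_i(t))/3$ for $i\ge2$. A star denotes time $t+1$, and an
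omitted time is $t$. Whenever the profile is $G$, rule~\eqref{model} says that
$u=x$ satisfies
\begin{equation}\label{heat}
u_i^\star=u_i+c_i(\Delta u_i-\Delta u_{i-1})
\end{equation}
for all $i\ge1$, with the convention $\Delta u_0=0$. This recursion is
linear, and $u_i^\star$ is a convex combination of the values of $u$ at $i$
and its neighbors. The first differences are averaged too.

\begin{lemma}[gaps]\label{gaps}
Under the hypotheses of Theorem~\ref{path}, $\Delta x_i(t)\in[-\epsilon,0]$
for all $i\ge1$ and $t\ge s$. Thus, from time $s$ on, $x$
satisfies~\eqref{heat} and $x_1$ is nonincreasing in time.
\end{lemma}

\begin{proof}
The bounds hold at time $s$. If they hold at time $t$, then the profile is
$G$, and~\eqref{heat} gives
\[
\Delta x_i^\star=c_i\,\Delta x_{i-1}+(1-c_i-c_{i+1})\,\Delta x_i
 +c_{i+1}\,\Delta x_{i+1},
\]
a convex combination of numbers in $[-\epsilon,0]$. Also
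$x_1^\star-x_1=c_1\Delta x_1\le0$.
\end{proof}

Convexity does persist when the endpoint never moves down.

\begin{lemma}[monotonicity]\label{mono}
Let $u$ satisfy~\eqref{heat} for $i\ge2$ and $t\ge s$. If $u(s)$ is convex and
$u_1$ is nondecreasing in time, then every $u_i$ is nondecreasing in time.
\end{lemma}

\begin{proof}
Put $w_i=u_{i-1}-2u_i+u_{i+1}$ for $i\ge2$, and suppose that all $w_i\ge0$ at
time $t$, as is the case at time $s$. The increments $v_i=u_i^\star-u_i$ are
then nonnegative, since $v_1\ge0$ and $v_i=c_iw_i$ for $i\ge2$. Hence
\[
w_i^\star=(1-2c_i)w_i+v_{i-1}+v_{i+1}\ge0\qquad(i\ge2),
\]
and the lemma follows by induction on $t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{path}]
Freeze the endpoint: define $y$ by $y(s)=x(s)$, by $y_1(t)=x_1(s)$ for all
$t\ge s$, and by~\eqref{heat} for $i\ge2$. By Lemma~\ref{gaps}, the
difference $z=y-x$ also satisfies~\eqref{heat} for $i\ge2$, with $z(s)=0$ and
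with $z_1(t)=x_1(s)-x_1(t)$ nondecreasing. So Lemma~\ref{mono} applies to both
$y$ and $z$, and
\[
x_i=y_i-z_i
\]
is a difference of two nondecreasing functions of time. Since the updates are
convex combinations, $y_i(t)\le x_1(s)$. Therefore $x_i(t)$ has a limit in
$[-\infty,\infty)$. As $|x_i(t)-x_1(t)|\le(i-1)\epsilon$, these limits are
all finite or all $-\infty$. Finally $x_i(t)\ge m$, again because the updates
are convex combinations.
\end{proof}

The second alternative cannot be dropped, even for the synchronous HK model.

\begin{example}\label{drift}
Take $\epsilon=1$, $x_i(0)=-i$ and $\alpha_i(t)=0$ for all $i,t$. The
hypotheses of \cite[Theorem~1]{Li} hold with $s=0$, although
$x(1)=(-3/2,-2,-3,\dots)$ is no longer convex. Induction on $t$ gives
$x_i(t)\le-i$. If the limits $\ell_i$ were finite, then letting $t\to\infty$
in~\eqref{heat} would give $0=\Delta\ell_1=\Delta\ell_2=\cdots$. This is
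incompatible with $\ell_i\le-i$, so every opinion tends to $-\infty$.
\end{example}

\begin{proof}[\bf Proof of Proposition~\ref{sharp}]
It suffices to treat each fixed $s$. Conditioning on $x(s)$, we may take
$s=0$. Fix $n$, and let $u$ solve~\eqref{heat} for all $i\ge1$ with
$u_i(0)=\max\{x_i(0),x_n(0)\}$. Then $u_1(t)\ge\max\{x_1(t),x_n(0)\}$.

By independence, $\mathbb Eu(t)=P^tu(0)$, where $P$ is the Markov chain that
moves from $i$ to each neighbor with probability $\mathbb Ec_i>0$ and
otherwise stays put. Its reversible measure $(1/\mathbb Ec_i)_{i\ge1}$ has
infinite mass. An irreducible chain with an invariant measure of infinite mass
is transient or null recurrent, so its $t$-step transition probabilities tend
to zero~\cite[Chapter~1]{Norris}. Since $u_i(0)=x_n(0)$ for $i\ge n$, we get
$\mathbb E[u_1(t)-x_n(0)]\to0$. By Fatou's lemma, almost surely
\[
\lim_{t\to\infty}x_1(t)\le\liminf_{t\to\infty}u_1(t)=x_n(0).
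\]
Now let $n\to\infty$ and use $m\le x_i(t)\le x_1(t)$.
\end{proof}

For such updates, the example $x_i(0)=1/i$, $\epsilon=1/2$ of~\cite{Li} has
all limits equal to $0$, contrary to the positive lower bounds given there.

\begin{proof}[\bf Proof of Theorem~\ref{regular}]
Every edge $(i,j)$ satisfies $|N_i\setminus N_j|=|N_j\setminus N_i|<r/3$.
Along a path $i,j,k,l$ it follows that $|N_i\setminus N_l|<r$, so $N_i$ meets
$N_l$. Thus no two vertices are at distance three, and components have
diameter at most two.

If the profile is $G$ at time $t$, then for every edge $(i,j)$,
\[
x_i^\star-x_j^\star=\alpha_t(x_i-x_j)+\frac{1-\alpha_t}{r}
\Big(\sum_{k\in N_i\setminus N_j}x_k-\sum_{k\in N_j\setminus N_i}x_k\Big).
\]
The bracket is a sum of fewer than $r/3$ differences, each of norm at most
$2A_t$. Hence $A_{t+1}\le(\alpha_t+\frac23(1-\alpha_t))A_t\le\epsilon$. The
profile is again $G$, and induction gives the bound.
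\end{proof}

In particular, all components in Theorem~\ref{regular} are finite, so no
infinite connected graph satisfies its hypotheses.

\begin{proof}[\bf Proof of Theorem~\ref{pair}]
Opinions stay in the convex hull of the initial opinions, whose diameter is at
most $\epsilon$. The threshold therefore plays no role, and the dynamics is
linear: a selected edge replaces its values $a,b$ by $a+\mu(b-a)$ and
$b+\mu(a-b)$, where $\mu=\mu_{ij}(t)\le1/2$. This lowers $\|a\|^2+\|b\|^2$ by
$2\mu(1-\mu)\|a-b\|^2\ge\mu\|a-b\|^2$.

Translate so that $x_i(0)\to0$. Given $\delta>0$, choose a finitely supported
$u(0)$ with $\sup_i\|x_i(0)-u_i(0)\|\le\delta$, and apply the same linear
updates to it. Then $\sup_i\|x_i(t)-u_i(t)\|\le\delta$ for all $t$, and for
every edge $(i,j)$,
\[
\sum_{t\ge0}\mu_{ij}(t)\|u_i(t)-u_j(t)\|^2\le\sum_k\|u_k(0)\|^2<\infty.
\]
The rate $\mu_{ij}(t)$ is independent of $u(t)$ and has a fixed positive mean.
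Taking expectations gives $\mathbb E\sum_t\|u_i(t)-u_j(t)\|^2<\infty$. Hence
$\limsup_t\|x_i(t)-x_j(t)\|\le2\delta$ almost surely. Letting $\delta\to0$
along a sequence proves the claim for edges, and connectedness extends it to
all pairs.
\end{proof}

Neither assumption on the initial opinions can simply be omitted.

\begin{example}\label{tree}
On the path, let $x_1(0)=2\epsilon$ and $x_i(0)=0$ for $i\ge2$. No opinion
ever changes, whatever the updates. This already contradicts
\cite[Theorem~3]{Li}.

For an example in which all opinions are within the threshold, let $G$ be the
$3$-regular tree and let $\epsilon=6$. Partition the edges into three perfect
matchings. At each step select one of them uniformly and independently, with
all rates $1/2$. Fix an edge $(p,q)$. For a vertex $i$ at distance $n$ from
$\{p,q\}$, put $x_i(0)=\pm(3-2^{1-n})$, with the plus sign on the side of
$p$ and the minus sign on the side of $q$. Each initial opinion is the mean of
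its three neighbors, so $\mathbb Ex(t)=x(0)$ for all $t$. Thus
$\mathbb E[x_p(t)-x_q(t)]=2$. Since all opinions stay in $[-3,3]$, the
difference $x_p(t)-x_q(t)$ does not tend to zero, even in probability.
\end{example}

\section{Statements and Declarations}

\subsection{Data availability}
This work relies on no data or numerical computation.

\end{document}
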